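# When the structured sparse support vector machine has to interpolate: a sharp threshold and optimal rates under Gaussian design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The structured sparse support vector machine of Fang, Wang, Zhang and Zhang adds SCAD or MCP and a squared second-difference penalty to a hinge-type loss. Its theory covers $q=o(\sqrt n)$ relevant features and shows no gain from smoothing. We analyse the method when $q$ may far exceed $n$. We assume $p$ well-conditioned Gaussian features, logistic or probit labels, and $q\le p^{1-\gamma}$ non-zero coefficients that are spread out and vary on a scale of $w$ positions. There is a threshold, sharp in order, at $n_4=q\log\{1+(p/q)^{1/4}/w\}$. For $n\gg n_4$ and a Lipschitz loss, the method can be consistent without overfitting. For $n\ll n_4$ and any tuning, every consistent stationary point with norm bounded away from zero and infinity has vanishing training error, although the Bayes error is positive. With the lasso penalty no such point exists. With SCAD or MCP, tuned using $q$ and $w$, the global minimizers do fit the noisy labels and remain consistent down to the information limit $n\gg(q/w)\log p$. They attain the minimax rate if also $n\le q\log p$ and $p\ge q^5$. Two convex programs yield a near-global minimizer with the same guarantees.

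**KEYWORDS** Structured sparse; support vector machine; non-convex penalty; benign overfitting; phase transition

## 1. Introduction

In many classification problems the features have a natural order, as in mass spectra and along genomes. The informative features then tend to form stretches on which their effects change gradually. For data $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, Fang, Wang, Zhang and Zhang [9] proposed the structured sparse support vector machine (SVM), which minimizes

$$
Q_n(\beta)=L_n(\beta)+\sum_{j=1}^p p_{\lambda_1}(|\beta_j|)+\lambda_2\|D\beta\|^2,\qquad L_n(\beta)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top\beta).\tag{1}
$$

Here $\ell$ is a hinge-type loss, $p_\lambda$ is SCAD [7] or MCP [26], and $D$ takes second differences. Its predecessors include the fused lasso [21], the smooth-lasso [12] and the spline-lasso and spline-MCP [11]; see also [22].

The purpose of the last term in (1) is to let neighbouring features share information, so that fewer observations are needed. The theory in [9] does not address this. It shows that an oracle estimator is one of the local minimizers when the number $q$ of non-zero coefficients is $O(n^{c_1})$ with $c_1<1/2$, the same range as without smoothing [28]. General results on concave penalties [8,27] also concern $q<n$. Yet the largest gain reported in [9] occurs with $n=100$ and $q$ close to 120. We ask how many observations (1) needs when $q$ is large, and what its accurate solutions look like.

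The answer involves benign overfitting [2]. For sparse linear models with isotropic features, minimum $\ell_1$-norm interpolation converges at a logarithmic rate [24]. Suitable norms between $\ell_1$ and $\ell_2$ come within logarithmic factors of the minimax rate for very sparse signals [6]; see also [3,14]. In nonparametric regression, specially built interpolators are minimax optimal [5]. Fitting the noise can also be necessary for attaining the *smallest* risk, as shown for dense regression [4,13] and long-tailed classification [10]. In our setting, interpolation decides whether a standard penalized estimator is consistent at all. We are not aware of an earlier result of this kind.

Our results assume Gaussian features with bounded spectrum, logistic or probit labels, and $q\le p^{1-\gamma}$ coefficients that are smooth on scale $w$.

First, we find the order $n_4$ of the sample size at which (1) can be consistent without interpolating. The lower bound applies to signals that are spread out and do vary on scale $w$. It covers all tuning parameters and all stationary points of non-degenerate norm.

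Second, we show that for $(q/w)\log p\ll n\le q\log p$ the suitably tuned global minimizers, with unmodified SCAD or MCP, interpolate asymptotically and are consistent. For $p\ge q^5$ their excess risk is minimax up to a constant. This is the main result.

Finally, we reach a near-global minimizer by two convex programs.

Section 2 gives the setting, the algorithm and the theorems. Section 3 works out an example, and Section 4 discusses limitations. Conditions and proofs are in the Appendices.

## 2. Structured sparse support vector machine

### 2.1. Methodology

Let $x\sim N(0,\Sigma)$ and $\Pr(y=1\mid x)=F(x^\top\theta)$, where $\|\theta\|_\Sigma^2:=\theta^\top\Sigma\theta=1$. As in the theory of [9], there is no intercept. The parameter space is

$$
\Theta(q,w)=\{\theta:\ \|\theta\|_\Sigma=1,\ \|\theta\|_0\le q,\ \|D\theta\|\le w^{-2}\}.
$$

A typical member consists of about $q/w$ smooth peaks of width about $w$. The Bayes error $\mathrm{Err}^*=\Pr(yx^\top\theta\le0)$ is a fixed positive number. The excess risk and the training error are

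$$
\mathcal E(\beta)=\Pr(yx^\top\beta\le 0)-\mathrm{Err}^*,\qquad \mathrm{Err}_n(\beta)=n^{-1}\#\{i:y_ix_i^\top\beta\le0\}.
$$

A sequence of estimators is *consistent* if $\mathcal E\to0$ and *interpolating* if $\mathrm{Err}_n\to0$, both in probability.

We consider SCAD with fixed $a>2$, MCP with fixed $a>1$, and the lasso $p_\lambda(t)=\lambda t$. All three are concave, vanish at zero, and satisfy

$$
(\lambda-t)_+\le p_\lambda'(t)\le\lambda\qquad(t>0).\tag{2}
$$

SCAD and MCP are also bounded by $(a+1)\lambda^2/2$.

Put $z_i=y_ix_i$. A vector $\beta$ is *stationary* if

$$
\frac1n\sum_{i=1}^n\eta_iz_i=\zeta+2\lambda_2D^\top D\beta\tag{3}
$$

for some $\eta_i\in-\partial\ell(z_i^\top\beta)$ and some $\zeta\in[-\lambda_1,\lambda_1]^p$ with $\zeta_j=p'_{\lambda_1}(|\beta_j|)\,\mathrm{sign}(\beta_j)$ whenever $\beta_j\ne0$. Every local minimizer is stationary.

Our results are stated in terms of

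$$
n_k=q\log\Big\{1+\frac{(p/q)^{1/k}}{w}\Big\}\quad(k=4,8),\qquad r_n=\Big(\frac{q\log p}{nw}\Big)^{4/5}.
$$

### 2.2. Algorithm

We first give the tuning. Let $r$ be a target excess risk and $A$ a large constant. Set

$$
\sigma=\sqrt{(\log p)/n},\qquad h=q\sigma^2/r,\qquad \mu=Ar/q.
$$

With $g\sim N(0,I_p)$, let $\tau$ be the largest solution of the deterministic equation

$$
\mathbb E\sup\big\{g^\top v:\ \tau\|v\|_1+h^4\|Dv\|^2+\tau^4\|v\|^2/\mu^2\le1\big\}=\sqrt n.\tag{4}
$$

Then take

$$
s=\mu/\tau^2,\qquad\lambda_1=s\tau,\qquad\lambda_2=sh^4.\tag{5}
$$

Under the assumptions of Theorem 2.3 below, Lemma A.3 shows that $\tau$ exists. If also $p\ge q^6$, it gives $\lambda_1\asymp\sigma/h$ and $\lambda_2\asymp h^3$.

Cut $\{1,\dots,p\}$ into consecutive *blocks* with lengths in $[h,3h]$. Let $V$ have two orthonormal columns per block, spanning the affine vectors on that block. Let $X$ have rows $x_i^\top$, and write $\|b\|_n=\|b\|/\sqrt n$ for $b\in\mathbb R^n$.

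1. Compute $\hat c\in\arg\min_c\|y-XVc\|_n^2+A\sigma\|c\|_1$.
2. Let $\hat J$ consist of the $\lceil2q/h\rceil$ blocks on which $\hat c$ has the largest Euclidean norm. Let $\hat S$ be the union of these blocks and their neighbours.
3. Compute $\tilde\beta\in\arg\min_\beta L_n(\beta)+\lambda_1\sum_{j\notin\hat S}|\beta_j|+\lambda_2\|D\beta\|^2$.

Step 1 applies least squares to binary responses, as in [19]. Step 3 is a weighted lasso in the spirit of [29]. One may continue from $\tilde\beta$ with any descent method for (1), such as the coordinate descent of [9,25] for smooth losses.

### 2.3. Asymptotic properties

Conditions A.1–A.5 are listed in Appendix 1. Constants $c,C>0$ depend only on $a$, the loss, and the constants in those conditions.

**Theorem 2.1 (Interpolation is necessary).** *Assume Conditions A.1–A.5 and fix $t_0>0$. There are $c,C$, depending also on $t_0$, such that the following holds with probability at least $1-Ce^{-cn}$, simultaneously for all $\lambda_1,\lambda_2\ge0$.*

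*Let $\beta$ be a stationary point with $\mathcal E(\beta)\le c$. Put $k=4$ if $\|\beta\|_\Sigma\ge t_0$ and $k=8$ otherwise, and suppose $n\le cn_k$. For SCAD and MCP,*

$$
\mathrm{Err}_n(\beta)\le C\|\beta\|^2\frac n{n_k},\qquad \frac1n\sum_{i=1}^n\frac{(-y_ix_i^\top\beta)_+}{\|\beta\|}\le C\sqrt{\frac n{n_k}}.
$$

*For the lasso, no such $\beta$ exists unless $\lambda_1=\lambda_2=0$.*

**Theorem 2.2 (The threshold is sharp).** *Assume Conditions A.1–A.4, let $\ell$ be Lipschitz, and let $\delta=(n_4/n)^{1/4}\to0$. Use any of the three penalties, with $\lambda_1=\delta/\sqrt q$ and $\lambda_2=\delta^2w^4$. Then global minimizers $\hat\beta$ exist with probability tending to one. For a constant $\alpha_\ell>0$, they satisfy, in probability,*

$$
\|\hat\beta-\alpha_\ell\theta\|\to0,\qquad\mathcal E(\hat\beta)\to0,\qquad\mathrm{Err}_n(\hat\beta)\to\mathrm{Err}^*.
$$

**Theorem 2.3 (Interpolating minimizers are accurate).** *Assume Conditions A.1–A.4 and $n\le q\log p$, and use SCAD or MCP. There are constants $A,r_0,c,C>0$ with the following property. Suppose*

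$$
\max\{r_n,\ (q/p^{1-\gamma/2})^{1/4}\}\le r\le r_0,\tag{6}
$$

*and tune by (5). With probability at least $1-C/p$, the minimum of $Q_n$ is attained and*

$$
Q_n(\tilde\beta)\le(1+Cr)\min_\beta Q_n(\beta).
$$

*On the same event, every $\beta$ with $Q_n(\beta)\le Q_n(\tilde\beta)$, and so every global minimizer, satisfies*

$$
\mathcal E(\beta)\le Cr,\qquad L_n(\beta)+\mathrm{Err}_n(\beta)\le Cr^2,\qquad c\le\|\beta\|\le C.
$$

*If $p\ge q^5$ and $r_n\le r_0$, one can take $\gamma=1/4$ and $r=r_n$.*

A standard Fano argument supplies the benchmark for this rate.

**Proposition 2.4.** *Under Conditions A.1 and A.3, if $n\le q\log p$, every estimator satisfies $\sup_{\theta\in\Theta(q,w)}\mathbb E\,\mathcal E(\hat\beta)\ge c\min(1,r_n)$.*

The second term in (6) is at most $p^{-\gamma/8}$, and $n_4\le q\log p$. Hence, under Conditions A.1–A.5 and for a Lipschitz loss, the results combine as follows. The last two rows concern stationary points with norm bounded away from zero and infinity.

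| Sample size | Lasso and spline penalty | SCAD or MCP and spline penalty |
|---|---|---|
| $n\le(q/w)\log p$ | no estimator is uniformly consistent | no estimator is uniformly consistent |
| $(q/w)\log p\ll n\ll n_4$ | inconsistent for every non-zero tuning | can be consistent, but only by interpolating |
| $n\gg n_4$ | can be consistent without interpolating | can be consistent without interpolating |

**Remark 2.1.** For $p\le qw^4$ we have $n_4\asymp(q/w)(p/q)^{1/4}$, a power of the dimension. For $p\ge q^6$ we have $n_4\asymp q\log p$, the usual sample size for unordered features. In the latter case the entire gain in the order of the sample size comes from interpolating solutions.

**Remark 2.2.** The mechanism behind Theorem 2.3 is as follows. The spline term spreads the fit to the noise over many tiny coefficients, on which SCAD and MCP are nearly linear. These coefficients remove any residual at a cost of order $s$ that is essentially determined by its Euclidean norm. The remaining coefficients therefore face a loss that has been scaled down by $s$. Relative to that loss, the bounded penalty acts as an $\ell_0$ penalty of order $\sigma^2$ per block, which is the correct price for selecting a block.

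## 3. An example

**Example 3.1.** Let $\theta$ be one smooth peak, as in Remark A.1, with $q=n^2$ and $w\asymp q$. Use the Huberized hinge loss and MCP with $a=3$, as in [9]. Let $p\ge n^3$ and $\log p=o(n)$. Then $n_4\asymp n^2\log\{1+(p/n^{10})^{1/4}\}$.

If $p\ll n^6$, the method can be consistent without overfitting. If $p\gg n^6$, it can still be consistent, but its consistent stationary points of non-degenerate norm all interpolate.

If $p\gg n^{10}$, the global minimizers in Theorem 2.3 attain the minimax rate $\{(\log p)/n\}^{4/5}$. Moreover $n_4\gg n^2$, so Theorem 2.1 gives $\mathrm{Err}_n<1/n$. With probability tending to one, they classify every noisy training label correctly.

## 4. Discussion

The structured sparse SVM can use the ordering of the features at the optimal rate. Below $n_4$, under our conditions, doing so requires a non-convex penalty and a training error near zero. A very small training error is therefore not in itself a reason to reject a fitted model.

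The results have several limits. Theorem 2.1 concerns criterion (1), not all estimators; it does not apply to the pilot $V\hat c$, which also attains the rate $r$. For stationary points of vanishing norm we prove only the threshold $n_8$, which has the same order as $n_4$ when $p\ge q^{10}$. The tuning uses $q$, $w$ and an unspecified constant, and we do not analyse cross-validation or support recovery. Gaussian features are used in an essential way, and [3] shows that $\ell_1$-type interpolation can behave differently for other designs.

## References

[1] B.K. Alpert, *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM J. Math. Anal. 24 (1993), pp. 246–262.

[2] P.L. Bartlett, P.M. Long, G. Lugosi, and A. Tsigler, *Benign overfitting in linear regression*, Proc. Natl. Acad. Sci. 117 (2020), pp. 30063–30070.

[3] D. Barzilai and O. Shamir, *Benign overfitting for general norms and distributions*, arXiv:2609.33675, 2026.

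[4] C. Cheng, J. Duchi, and R. Kuditipudi, *Memorize to generalize: on the necessity of interpolation in high dimensional linear regression*, COLT, 2022.

[5] J. Chhor, S. Sigalla, and A.B. Tsybakov, *Benign overfitting and adaptive nonparametric regression*, arXiv:2206.13347, 2022.

[6] K. Donhauser, N. Ruggeri, S. Stojanovic, and F. Yang, *Fast rates for noisy interpolation require rethinking the effects of inductive bias*, ICML, 2022.

[7] J. Fan and R. Li, *Variable selection via nonconcave penalized likelihood and its oracle properties*, J. Am. Stat. Assoc. 96 (2001), pp. 1348–1360.

[8] J. Fan, L. Xue, and H. Zou, *Strong oracle optimality of folded concave penalized estimation*, Ann. Stat. 42 (2014), pp. 819–849.

[9] K. Fang, P. Wang, X. Zhang, and Q. Zhang, *Structured sparse support vector machine with ordered features*, J. Appl. Stat. (2020), doi:10.1080/02664763.2020.1849053.

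[10] V. Feldman, *Does learning require memorization? A short tale about a long tail*, STOC, 2020.

[11] J. Guo, J. Hu, B.Y. Jing, and Z. Zhang, *Spline-lasso in high-dimensional linear regression*, J. Am. Stat. Assoc. 111 (2016), pp. 288–297.

[12] M. Hebiri and S. van de Geer, *The smooth-lasso and other $\ell_1+\ell_2$-penalized methods*, Electron. J. Stat. 5 (2011), pp. 1184–1226.

[13] D. Kobak, J. Lomond, and B. Sanchez, *The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization*, J. Mach. Learn. Res. 21 (2020).

[14] F. Koehler, L. Zhou, D.J. Sutherland, and N. Srebro, *Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting*, NeurIPS, 2021.

[15] G. Lecué and Z. Shang, *A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator*, arXiv preprint, 2022.

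[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[17] P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.

[18] S. Oymak, A. Jalali, M. Fazel, Y.C. Eldar, and B. Hassibi, *Simultaneously structured models with application to sparse and low-rank matrices*, IEEE Trans. Inf. Theory 61 (2015), pp. 2886–2908.

[19] Y. Plan and R. Vershynin, *The generalized lasso with non-linear observations*, IEEE Trans. Inf. Theory 62 (2016), pp. 1528–1537.

[20] G. Raskutti, M.J. Wainwright, and B. Yu, *Restricted eigenvalue properties for correlated Gaussian designs*, J. Mach. Learn. Res. 11 (2010), pp. 2241–2259.

[21] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight, *Sparsity and smoothness via the fused lasso*, J. R. Stat. Soc. B 67 (2005), pp. 91–108.

[22] H. Tran, S. Wei, and C. Donnat, *The generalized elastic net for least squares regression with network-aligned signal and correlated design*, arXiv:2211.00292, 2022.

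[23] R. Vershynin, *High-Dimensional Probability*, 1st ed., Cambridge University Press, 2018.

[24] G. Wang, K. Donhauser, and F. Yang, *Tight bounds for minimum $\ell_1$-norm interpolation of noisy data*, AISTATS, 2022.

[25] Y. Yang and H. Zou, *An efficient algorithm for computing the HHSVM and its generalizations*, J. Comput. Graph. Stat. 22 (2013), pp. 396–415.

[26] C.H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Stat. 38 (2010), pp. 894–942.

[27] C.H. Zhang and T. Zhang, *A general theory of concave regularization for high-dimensional sparse estimation problems*, Stat. Sci. 27 (2012), pp. 576–593.

[28] X. Zhang, Y. Wu, L. Wang, and R. Li, *Variable selection for support vector machines in moderately high dimensions*, J. R. Stat. Soc. B 78 (2016), pp. 53–76.

[29] H. Zou and R. Li, *One-step sparse estimates in nonconcave penalized likelihood models*, Ann. Stat. 36 (2008), pp. 1509–1533.

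## Appendices

### Appendix 1. Regularity conditions

**Condition A.1.** The observations are independent draws from the model of Section 2.1. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. For a fixed $\nu>0$, either $F(t)=1/(1+e^{-\nu t})$ or $F(t)=\Phi(\nu t)$.

**Condition A.2.** The loss $\ell$ is convex, differentiable at $0$, and zero on $[1,\infty)$. For some $c_\ell>0$, $\ell(t)\ge c_\ell(1-t)^2$ on $[0,1]$.

**Condition A.3.** For a fixed $\gamma\in(0,1)$ and a sufficiently large $C_0=C_0(\kappa,\gamma)$, we have $w\ge1$ and $C_0w\le q\le p^{1-\gamma}$.

**Condition A.4.** $\theta\in\Theta(q,w)$.

**Condition A.5.** For a constant $M\ge1$, we have $\|\theta\|_1\ge\sqrt q/M$, $\|D\theta\|\ge w^{-2}/M$ and $\|D^\top D\theta\|\le Mw^{-4}$.

**Remark A.1.** Condition A.1 allows the autoregressive covariance used in [9]. Condition A.2 covers the hinge, Huberized hinge and squared hinge losses. Condition A.5 is used only in Theorem 2.1 and says that $q$ and $w$ describe $\theta$ accurately. Conditions A.4 and A.5 hold for a normalized sum of $\lfloor cq/w\rfloor$ of the bumps defined below, with width $Cw$.

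### Appendix 2. Some lemmas

Write $U=yx^\top\theta$. Then $\mathbb EU>0$, and $U$ has a positive density on $\mathbb R$. Also $yx=U\Sigma\theta+x'$, where $x'$ is a centred Gaussian vector independent of $U$.

For bounded $T\subset\mathbb R^p$, let $\mathcal W(T)=\mathbb E\sup_{v\in T}x^\top v$. By the Sudakov–Fernique inequality, replacing $\Sigma$ by $I_p$ changes $\mathcal W(T)$ by a factor of at most $\sqrt\kappa$.

**Bumps.** Fix a non-zero smooth function supported in $[1/4,3/4]$ and a large absolute constant $C_1$. For $m\ge1$, sample this function on consecutive windows of $\lceil C_1m\rceil$ coordinates and normalize. This gives orthonormal *bumps of width $m$*.

Let $G\ge2$ and $N\ge 1$ be integers with $NG\lceil C_1m\rceil\le p$. Form $N$ groups of $G$ bumps. Let $T(m,G,N)$ be the set of signed sums that take one bump from each group. Its elements satisfy

$$
\|v\|=\sqrt N,\quad\|v\|_1\le CN\sqrt m,\quad\|Dv\|\le\frac{C\sqrt N}{m^2},\quad\|D^\top Dv\|\le\frac{C\sqrt N}{m^4}.\tag{A.1}
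$$

Maximizing within each group gives $\mathcal W(T(m,G,N))\ge cN\sqrt{\log G}$.

**Lemma A.1.** *(a) For $\beta\neq0$, $\mathcal E(\beta)\asymp\|\beta/\|\beta\|_\Sigma-\theta\|^2$.*

*(b) Let $T$ be a fixed subset of the Euclidean ball of radius $\varrho$. With probability at least $1-e^{-2n}$,*

$$
\Big|\sup_{v\in T}b^\top Xv-\|b\|\mathcal W(T)\Big|\le C\sqrt n\,\varrho\|b\|\quad\text{for all }b\in\mathbb R^n.
$$

*On this event, $\sup_T\|Xv\|_n\le\mathcal W(T)/\sqrt n+C\varrho$. If $T$ is convex and compact, then also $XT\supset\{b:\|b\|_n\le\mathcal W(T)/\sqrt n-C\varrho\}$.*

**Proof.** (a) Let $\phi$ be the angle between $\beta$ and $\theta$ in the $\Sigma$ inner product. Polar coordinates give $\mathcal E(\beta)=\pi^{-1}\int_0^\phi\mathbb E\{2F(R\sin t)-1\}\,dt$, where $R^2\sim\chi^2_2$. The integrand is of order $\sin t$, so $\mathcal E(\beta)\asymp1-\cos\phi$.

(b) This is the Gaussian Dvoretzky–Milman theorem. The supremum of the left side over unit vectors $b$ has mean at most $C\sqrt n\varrho$ [23, Theorem 11.2.4]. It is a $\sqrt\kappa\varrho$-Lipschitz function of $X\Sigma^{-1/2}$, so Gaussian concentration applies. The two consequences follow by comparing support functions. ∎

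Let $\Delta_j\beta=\beta_{j+1}-2\beta_j+\beta_{j-1}$, with $\Delta_1\beta=\Delta_p\beta=0$. Write $\|\cdot\|_I$ for the Euclidean norm on an interval $I$. Summing second differences twice gives

$$
\min_{f\text{ affine}}\|\beta-f\|_I\le|I|^2\|\Delta\beta\|_I.\tag{A.2}
$$

**Lemma A.2.** *The set $T_0=\{d:\|d\|\le1,\ \|d\|_1\le\sqrt q,\ \|Dd\|\le w^{-2}\}$ satisfies $\mathcal W(T_0)\le C\sqrt{n_4}$.*

**Proof.** We may take $\Sigma=I_p$. We use a discrete version of the basis in [1]. For dyadic $l\le p$, cut $\{1,\dots,p\}$ into intervals of length $l$, adding the remainder to the last. Let $E_l$ be the space of vectors that are affine on each interval. These spaces are nested, $E_1=\mathbb R^p$, and the coarsest has dimension two.

The space $E_{l/2}\ominus E_l$ has an orthonormal basis with at most four vectors supported in each interval, all with entries $O(l^{-1/2})$. For $d\in T_0$, its $O(p/l)$ coefficients have $\ell_1$ norm at most $C\sqrt{q/l}$. By (A.2), their $\ell_2$ norm is at most $Cl^2/w^2$.

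Put $W=(p/q)^{1/4}/w$. Truncating the Gaussian coefficients at a level $t\ge0$ bounds the contribution of this space to the width by

$$
Ct\sqrt{q/l}+C\sqrt{p/l}\,e^{-t^2/4}l^2/w^2=C\sqrt{q/l}\,\{t+(lW)^2e^{-t^2/4}\}.
$$

Take $t=0$ if $lW\le1$ and $t^2=8\log(lW)$ otherwise. The sum over dyadic $l$ is $O(\sqrt{qW})$ if $W\le1$, and $O(\sqrt{q\log(1+W)})$ if $W>1$. The coarsest space contributes $O(1)$, and $n_4\ge c$. ∎

The remaining lemmas use the assumptions of Theorem 2.3. In them and in the proof of that theorem, $c,C$ do not depend on $A$, whereas $C_A$ may. We choose $A$ large first and then $r_0$ small. The definitions and (6) give

$$
\mu h=A\sigma^2,\qquad h^4\le rw^4,\qquad q^{-1}\le\sigma^2\le r,\qquad nr=(q/h)\log p\ge\log p.\tag{A.3}
$$

**Lemma A.3.** *Equation (4) has a largest solution, and $c/\sqrt q\le\tau\le C\sigma$. Consequently $s\le CAr$ and $sh\ge cA\ge12$. If $p\ge q^6$, then $\tau\asymp\sigma$.*

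**Proof.** Let $K_\tau$ be the set in (4). For $t\ge1$ we have $t^{-2}K_\tau\subset K_{t\tau}\subset K_\tau$. So the left side of (4) is continuous and non-increasing in $\tau$. It is at most $C\sqrt{\log p}/\tau$. It remains to show that it is at least $\sqrt n$ at $\tau_0=c_1/\sqrt q$, for a small constant $c_1$.

Take $m=C_2q\sigma^2=C_2hr$, $N=\lceil\sigma^{-2}r^{-4}\rceil$ and $G=\lceil p^{\gamma/4}\rceil$. By (6), $NG\lceil C_1m\rceil\le CC_2p^{1-\gamma/4}\le p$. For a constant $C'=C'(\gamma)$, the set $C'(\sigma N)^{-1}T(m,G,N)$ has standard Gaussian width at least $\sqrt n$. By (A.1), its elements satisfy $\|v\|^2\le Cr^4$ and

$$
\tau_0\|v\|_1\le Cc_1\sqrt{C_2},\qquad h^4\|Dv\|^2\le C/C_2^4,\qquad\tau_0^4\|v\|^2/\mu^2\le Cc_1^4.
$$

It therefore lies in $K_{\tau_0}$ if $C_2$ is large and $c_1$ is then small. The consequences follow from $s=Ar/(q\tau^2)$ and $sh=A\sigma^2/\tau^2$.

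If $p\ge q^6$, repeat the argument with $\tau_0=c_1\sigma$, $m=1$, $N=\lceil C_2h^4/\sigma^2\rceil\le2C_2q^5$ and $G=\lceil p^{1/7}\rceil$. The three terms are then at most $Cc_1$, $C/C_2$ and $Cc_1^4$. ∎

We now divide the penalty by $s$. Put $\rho(t)=p_{\lambda_1}(|t|)/s$. For a block $B$, define

$$
P_B(\beta)=\sum_{j\in B}\{\rho(\beta_j)+h^4(\Delta_j\beta)^2\},\qquad P=\sum_BP_B,
$$

so that $Q_n=L_n+sP$. Also define the convex function

$$
\mathcal N(v)=\tau\|v\|_1+h^4\|Dv\|^2+s^{-2}\|v\|^2.
$$

The function $\rho$ is subadditive and non-decreasing in $|t|$. By (2) and $\mu=s\tau^2$,

$$
\tfrac12\min(\tau|t|,\mu)\le\rho(t)\le\min(\tau|t|,C\mu),\qquad\rho(t)\ge\tau|t|-t^2/(2s).\tag{A.4}
$$

For an interval $I$ of length $l$, let $\mathrm{med}_I(\beta)$ be the $\lceil l/2\rceil$-th smallest of the values $|\beta_j|$, $j\in I$. Put

$$
\mathrm{osc}_I(\beta)=\max_{j\in I}|\beta_j|+l\max_{j,j+1\in I}|\beta_{j+1}-\beta_j|.
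$$

**Lemma A.4.** *If $l\ge12$, then*

$$
\mathrm{osc}_I(\beta)\le C\{\mathrm{med}_I(\beta)+l^{3/2}\|\Delta\beta\|_I\},\qquad\mathrm{med}_I(\beta)\le\sqrt{2/l}\,\|\beta\|_I.
$$

*If also $\sum_I\rho(\beta_j)<\mu l/4$, then $\mathrm{med}_I(\beta)\le4(\tau l)^{-1}\sum_I\rho(\beta_j)$.*

**Proof.** There are two entries, at distance at least $l/3$, whose absolute values are at most $\mathrm{med}_I$. The average increment between them is at most $6\,\mathrm{med}_I/l$ in absolute value. Any two increments in $I$ differ by at most $\sqrt l\|\Delta\beta\|_I$. This proves the first bound. The others follow from (A.4) and the fact that at least $l/2$ entries are at least $\mathrm{med}_I$ in absolute value. ∎

The next lemma is the central step. It splits any vector into a part supported on few blocks and a part on which the penalty is essentially convex. It is important that the factor $1+Cs$ tends to one.

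We need cutoff functions. Given a set $J$ of blocks, assign the value 1 to each block boundary that touches a block of $J$, and 0 to the others. Define $\chi_J\in[0,1]^p$ by joining these values within each block by a smooth step that is constant on the first and last quarters. Call a block outside $J$ but adjacent to $J$ a *transition block*. With products taken coordinatewise and $\chi=\chi_J$,

$$
h^2\Delta_j(\chi\beta)=\chi_jh^2\Delta_j\beta+R_j,\qquad R_j=h^2\{(\chi_{j+1}-\chi_j)(\beta_{j+1}-\beta_{j-1})+\beta_{j-1}\Delta_j\chi\}.\tag{A.5}
$$

The remainder $R$ vanishes outside the transition blocks. On a transition block $B$ it satisfies $|R_j|\le C\,\mathrm{osc}_B(\beta)$.

Let $e_0=\vartheta s^3\mu h$, where $\vartheta$ is a small absolute constant. We may assume $s\le\vartheta$.

**Lemma A.5.** *Every $\beta\in\mathbb R^p$ can be written as $u+v$, where $u$ is supported on at most $3P(u)/e_0$ blocks and*

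$$
\mathcal N(v)+\tfrac12P(u)\le(1+Cs)P(\beta).
$$

**Proof.** Let $J=\{B:P_B(\beta)>e_0\}$, $u=\chi_J\beta$ and $v=\beta-u$. For $B\in J$ we have $P_B(u)=P_B(\beta)$. Hence $|J|e_0\le P(u)$, which gives the support bound.

Let $B\notin J$, and apply Lemma A.4 to each $I\subset B$ of length $l=\lceil sh\rceil$. Since $e_0\le\vartheta s^2\mu l$, we get $\mathrm{med}_I\le4\vartheta s^3\tau$. Also $l^{3/2}\|\Delta\beta\|_I\le C\sqrt{\vartheta s}\,s^3\tau$. Thus, within $B$,

$$
|\beta_j|\le C\vartheta s^3\tau,\qquad|\beta_{j+1}-\beta_j|\le C\vartheta s^2\tau/h.\tag{A.6}
$$

By (A.4) and (A.6), for $j\in B$,

$$
\rho(u_j)+\tau|v_j|+s^{-2}v_j^2\le\tau|\beta_j|+s^{-2}\beta_j^2\le(1+Cs)\rho(\beta_j).
$$

On the blocks of $J$, the left side equals $\rho(\beta_j)$.

Now put $f_j=h^2\Delta_j\beta$. By (A.5),

$$
h^4(\Delta_ju)^2+h^4(\Delta_jv)^2\le f_j^2+2|f_jR_j|+2R_j^2.
$$

On a transition block, $\|f\|_B^2\le e_0$, and (A.6) gives $\|R\|_B^2\le Ch\vartheta^2s^4\tau^2=C\vartheta e_0$. So the extra terms sum to at most $C\sqrt\vartheta e_0\le e_0/4$ on that block. There are at most $2|J|$ transition blocks. Adding all the bounds gives $P(u)+\mathcal N(v)\le(1+Cs)P(\beta)+P(u)/2$. ∎

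Let $\mathcal A$ consist of the vectors $|I|^{-1/2}1_I$, over all intervals $I$, and one further deterministic unit vector to be chosen later. Let $\|d\|_{\mathcal A}$ be the least $\ell_1$ norm of the coefficients in an expansion of $d$ over $\mathcal A$.

**Lemma A.6.** *If $d$ is supported on $k$ blocks, then $\sigma\|d\|_{\mathcal A}\le CA^{-1/2}\{P(d)+\|d\|^2+ke_0\}$.*

**Proof.** Expanding $d1_I$ in indicators of terminal subintervals of $I$ gives $\|d1_I\|_{\mathcal A}\le|I|^{1/2}\mathrm{osc}_I(d)$. Fix a block $B$ and put $E=P_B(d)+\|d\|_B^2+e_0$. Since $\mu h=A\sigma^2$, it suffices to prove $\|d1_B\|_{\mathcal A}\le CE/\sqrt{\mu h}$.

If $E\ge\mu h/8$, Lemma A.4 gives $\|d1_B\|_{\mathcal A}\le C(\|d\|_B+h^2\|\Delta d\|_B)\le C\sqrt E$, which is enough.

Otherwise, put $l=\max(sh,8E/\mu)\le h$, and cut $B$ into intervals with lengths in $[l,3l]$. The last part of Lemma A.4 applies to each of them. With the Cauchy–Schwarz inequality, we obtain

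$$
\|d1_B\|_{\mathcal A}\le\frac{CE}{\tau\sqrt l}+C(l/h)^{3/2}\sqrt E.
$$

Here $\tau^2l\ge\mu h$. Also $(l/h)^3\le\max\{s^3,8E/(\mu h)\}\le CE/(\mu h)$, because $E\ge e_0$. ∎

We next introduce an auxiliary loss. Let $T=r^{-1/2}\ge2$, and define

$$
\psi(t)=(1-t)_+^2-(1-t-T)_+^2,\qquad\Psi_n(\beta)=\frac1n\sum_{i=1}^n\psi(z_i^\top\beta).
$$

The function $\psi$ is convex. As a function of $b=(1-t)_+$, it is non-decreasing, $2T$-Lipschitz and at most $b^2$.

Let $\alpha^\circ$ minimize $\mathbb E\psi(\alpha U)$. This function equals 1 at zero, has slope $-2\mathbb EU$ there, and has second derivative at most 2. For $\alpha>0$ it is at least $2\alpha\mathbb E(-U)_+$. Hence $c\le\alpha^\circ\le C$.

Put $\beta^\circ=\alpha^\circ\theta$ and $b_i^\circ=(1-z_i^\top\beta^\circ)_+$. The first-order condition and the decomposition of $yx$ give

$$
\mathbb E\{\min(b_i^\circ,T)z_i\}=0.\tag{A.7}
$$

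**Lemma A.7.** *With probability at least $1-C/p$, we have $c\le\|b^\circ\|_n\le C$ and $\|b^\circ\|_n^2\le\Psi_n(\beta^\circ)+Cr$, and*

$$
\Psi_n(\beta^\circ+d)-\Psi_n(\beta^\circ)\ge c\|d\|^2-C\sigma\|d\|_{\mathcal A}-C\sigma^2\quad\text{whenever }\|d\|\le1.
$$

**Proof.** The $b_i^\circ$ are sub-Gaussian, and $\Pr(b_i^\circ\ge1)=\mathrm{Err}^*$. Bernstein's inequality gives the first claim. For small $c$,

$$
\mathbb E\exp\{c(b_i^\circ-T)_+^2\}\le1+T^{-2}\mathbb E\{(b_i^\circ)^2e^{c(b_i^\circ)^2}\}\le1+Cr.
$$

Markov's inequality then gives the second claim, with failure probability at most $e^{-nr}$.

By (A.7), Bernstein's inequality and a union bound over $\mathcal A$, with probability at least $1-C/p$ we have $|\nabla\Psi_n(\beta^\circ)^\top d|\le C\sigma\|d\|_{\mathcal A}$ for all $d$.

Since $\psi$ is convex and $\psi''=2$ on $(-1,1)$, the first-order Taylor remainder for observation $i$ is at least

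$$
f_d(x_i)=1\{|x_i^\top\beta^\circ|\le\tfrac12\}\min\{(x_i^\top d)^2,\tfrac14\}.
$$

The event in the indicator has probability at least $2c_0$, for a constant $c_0>0$. Also $\Pr(|x^\top d|<c_0\|d\|_\Sigma)\le c_0$. So $\mathbb Ef_d\ge c\|d\|^2$ for $\|d\|\le1$.

Let $S_\varrho$ be the supremum of $|n^{-1}\sum_if_d(x_i)-\mathbb Ef_d|$ over $\|d\|_{\mathcal A}\le\varrho$. Each $f_d(x_i)$ is a 1-Lipschitz function of $x_i^\top d$ that vanishes at zero. Symmetrization and contraction [16, Theorem 4.12] give

$$
\mathbb Ee^{tS_\varrho}\le2|\mathcal A|\exp(Ct^2\varrho^2/n)\qquad(t>0).
$$

Hence $S_\varrho\le C\sigma\varrho$ except with probability $p^{-2}$. Since $\|d\|_{\mathcal A}\le\|d\|_1\le\sqrt p$, a union bound over $O(\log p)$ values $\varrho=2^k\sigma$, $k\ge0$, finishes the proof. ∎

**Lemma A.8.** *Put $\beta^J=\chi_J\beta^\circ$. For a suitable $C_A$, let $\mathcal J$ be the deterministic family of sets $J$ of $\lceil2q/h\rceil$ blocks such that*

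$$
\|\beta^J-\beta^\circ\|^2+h^4\|D\beta^J\|^2\le C_Ar.
$$

*Then $|\mathcal J|\le e^{3nr}$, and $\hat J\in\mathcal J$ with probability at least $1-C/p$.*

**Proof.** We have $|\mathcal J|\le p^{3q/h}=e^{3nr}$.

Let $J^\circ$ be the set of blocks on which more than half the entries of $\theta$ are non-zero, so that $|J^\circ|\le2q/h$. On the other blocks, Lemma A.4 gives $\|\theta\|_B\le Ch^2\|\Delta\theta\|_B$. Put $\alpha_1=\mathbb EU$. By (A.2) and (A.3), some $c^\circ$ supported on $J^\circ$ satisfies $\|Vc^\circ-\alpha_1\theta\|^2\le Cr$.

The residuals $e=y-\alpha_1X\theta$ are sub-Gaussian, and $\mathbb Ee_ix_i=0$. With probability at least $1-C/p$, therefore,

$$
\|V^\top X^\top e/n\|_\infty\le A\sigma/4,\qquad\|X(Vc^\circ-\alpha_1\theta)\|_n^2\le Cr,
$$

and, by [20, Theorem 1], $\|XVd\|_n\ge c\|d\|-C\sigma\|d\|_1$ for all $d$.

For $d=\hat c-c^\circ$, comparing the objective of Step 1 at $\hat c$ and $c^\circ$ gives

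$$
\|XVd\|_n^2+A\sigma\|d\|_1\le Cr+4A\sigma\sqrt{4q/h}\,\|d\|=Cr+8A\sqrt r\|d\|.
$$

For small $r_0$, the last two inequalities imply $\|d\|\le C_A\sqrt r$.

By the choice of $\hat J$,

$$
\|c^\circ_{\hat J^c}\|\le\|d\|+\|\hat c_{\hat J^c}\|\le\|d\|+\|\hat c_{(J^\circ)^c}\|\le2\|d\|.
$$

So $\sum_{B\notin\hat J}\|\beta^\circ\|_B^2\le C_Ar$, which bounds $\|\beta^{\hat J}-\beta^\circ\|^2$. In (A.5), Lemma A.4 gives $\|R\|_B^2\le C(\|\beta^\circ\|_B^2+h^4\|\Delta\beta^\circ\|_B^2)$ on the transition blocks. Summing this bounds $h^4\|D\beta^{\hat J}\|^2$. ∎

### Appendix 3. Proofs of the main results

**Proof of Theorem 2.1.** We test (3) against three vectors. Using optimality conditions to limit combinations of penalties is in the spirit of [18].

Put $m_i=z_i^\top\beta$. By Condition A.2, $\eta_i\ge0$. Moreover, $\eta_i=0$ if $m_i>1$, and $\eta_i\ge\ell(0)$ if $m_i\le0$. Multiplying (3) by $\beta$ and using $\zeta^\top\beta\ge0$, we get

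$$
2\lambda_2\|D\beta\|^2+\frac{\ell(0)}n\sum_i(-m_i)_+\le\|\eta\|_n,\qquad\ell(0)^2\,\mathrm{Err}_n(\beta)\le\|\eta\|_n^2.\tag{A.8}
$$

Write $\beta=t(\theta+e)$ with $t=\|\beta\|_\Sigma$. By Lemma A.1(a), we may assume $\|e\|\le1/(4M^3)$. Summing over the support of $\theta$ and using (2),

$$
\zeta^\top\theta\ge\lambda_1(\|\theta\|_1-2\sqrt q\|e\|)-t\|\theta+e\|^2\ge\frac{\lambda_1\sqrt q}{2M}-Ct.
$$

For the lasso, the terms involving $t$ are absent. Condition A.5 also gives $\theta^\top D^\top D\beta\ge ctw^{-4}$.

Let $H=\|\eta\|_n+t$ for SCAD and MCP, and $H=\|\eta\|_n$ for the lasso. The event $\|X\theta\|_n\le2$ has probability at least $1-e^{-cn}$. On it, multiplying (3) by $\theta$ yields

$$
\lambda_1\sqrt q+\lambda_2tw^{-4}\le CH.\tag{A.9}
$$

If $t\ge t_0$, then (A.8) and (A.9) also give $\lambda_2\|D\beta\|\le(\lambda_2\|\eta\|_n)^{1/2}\le CHw^2$.

For $k\in\{4,8\}$, set

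$$
W=(p/q)^{1/k}/w,\quad m=\lceil1/W\rceil,\quad G=\lceil1+W\rceil,\quad N=\big\lfloor p/(G\lceil C_1m\rceil)\big\rfloor.
$$

Considering $W\le1$ and $W>1$ separately, we find

$$
Wm\ge1,\qquad G\le3Wm,\qquad Nm\ge cp/G\ge cq,\qquad(q/m)\log G\asymp n_k.
$$

In particular $N\log G\ge cn_k$. If $n/n_k$ is small, Lemma A.1(b) with $b_i=y_i\eta_i$ provides $v\in T(m,G,N)$ such that

$$
v^\top\frac1n\sum_i\eta_iz_i\ge c\|\eta\|_nN\sqrt{(\log G)/n}.
$$

We bound the right side of (3) using (A.1). For its last term we use $\lambda_2\|\beta\|\|D^\top Dv\|$ if $k=8$, and $\lambda_2\|D\beta\|\|Dv\|$ if $k=4$. This gives

$$
v^\top(\zeta+2\lambda_2D^\top D\beta)\le CHN\sqrt{m/q}\,\Big\{1+\sqrt{q/(Nm)}\,(w/m)^{k/2}\Big\}.
$$

The second term in braces is at most $C\sqrt G(Wm)^{-k/2}\le C$. Therefore $\|\eta\|_n\le CH\sqrt{n/n_k}$.

For SCAD and MCP this implies $\|\eta\|_n\le Ct\sqrt{n/n_k}$, and (A.8) gives both bounds. For the lasso it forces $\eta=0$, and then (A.9) forces $\lambda_1=\lambda_2=0$. The events used do not depend on $\beta$ or on the tuning. ∎

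**Proof of Theorem 2.2.** Write $\beta=\alpha\theta+\beta_\perp$ with $\theta^\top\Sigma\beta_\perp=0$. The population loss is $L(\beta)=f(\alpha,\|\beta_\perp\|_\Sigma)$, where $f(\alpha,\varsigma)=\mathbb E\ell(\alpha U+\varsigma g)$ and $g\sim N(0,1)$ is independent of $U$.

The fixed function $f$ is coercive and even in $\varsigma$. It is also strictly convex. Indeed, for two distinct arguments, the two margins lie on opposite sides of 1 with positive probability, and $\ell$ is not affine across 1. Since $\partial_\alpha f(0,0)=\ell'(0)\mathbb EU<0$, the minimizer of $f$ is $(\alpha_\ell,0)$ with $\alpha_\ell>0$. Put $\beta^*=\alpha_\ell\theta$.

Let $Q_n(\beta)\le\min\{Q_n(0),Q_n(\beta^*)\}$. The penalty at $\beta$ is then at most $\ell(0)$. By (2), at most $Cq/\delta^2$ entries of $\beta$ exceed $\lambda_1$ in absolute value, and the rest have $\ell_1$ norm at most $C\sqrt q/\delta$. Also $\|D\beta\|\le Cw^{-2}/\delta$. Hence

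$$
d=(\beta-\beta^*)/\max(1,\|\beta-\beta^*\|)\in(C/\delta)T_0.
$$

The penalty at $\beta^*$ is at most $C\delta$. By convexity, $L_n(\beta^*+d)-L_n(\beta^*)\le C\delta$.

Symmetrization, contraction and Lemma A.2 give

$$
\mathbb E\sup_{d\in(C/\delta)T_0}|(L_n-L)(\beta^*+d)-(L_n-L)(\beta^*)|\le\frac C\delta\sqrt{\frac{n_4}n}=C\delta.
$$

Thus $L(\beta^*+d)-L(\beta^*)=O_p(\delta)$, and $\|\beta-\beta^*\|\to0$ in probability, uniformly over the sublevel set. That set is non-empty and closed, so minimizers exist with probability tending to one. Lemma A.1(a) gives consistency.

The last display also holds with any fixed Lipschitz function in place of $\ell$. Bounding $1\{t\le0\}$ above and below by such functions gives $\mathrm{Err}_n(\hat\beta)\to\mathrm{Err}^*$. ∎

**Proof of Theorem 2.3.** Treating the noise-fitting part as an approximately Euclidean ball follows [14,15]; see also [3]. In those works the split between signal and noise directions is fixed in advance. Here Lemma A.5 supplies a split that depends on the vector. We work on the events of Lemmas A.7 and A.8.

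*Step 1: the cost of fitting a residual.* Put $K(t)=\{v:\mathcal N(v)\le t\}$ and $\omega(t)=\mathcal W(K(t))/\sqrt n$. By (4), $\omega(1)\asymp1$. For $k\ge1$ we have $\sqrt kK(t)\subset K(kt)\subset kK(t)$, so

$$
\sqrt k\,\omega(t)\le\omega(kt)\le k\,\omega(t).\tag{A.10}
$$

There is therefore a unique $t^\circ$ with $\omega(t^\circ)=\|b^\circ\|_n$, and $c\le t^\circ\le C_3$. The set $K(t)$ has Euclidean radius at most $s\sqrt t$.

For $J\in\mathcal J$, let $K_J(t)=\{v\in K(t):(Dv)^\top D\beta^J\le0\}$. Then $K(t)=K_J(t)\cup-K_J(t)$. If $f$ is the support function of $K_J(t)$, the Gaussian Poincaré inequality gives

$$
\mathcal W(K(t))=\mathbb E\max\{f(x),f(-x)\}\le\mathcal W(K_J(t))+Cs\sqrt t.
$$

Apply Lemma A.1(b) to all these sets, with $t$ in the grid $\{r,2r,\dots\}\cap(0,C_3+2]$. There are at most $Cne^{3nr}$ of them. With probability at least $1-C/p$, for all such $t$ and $J$,

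$$
\sup_{v\in K(t)}\|Xv\|_n\le\omega(t)+Cs,\qquad XK_J(t)\supset\{b:\|b\|_n\le\omega(t)-Cs\}.\tag{A.11}
$$

*Step 2: an upper bound on $Q_n(\tilde\beta)$.* For $J\in\mathcal J$, put $d=\beta^J-\beta^\circ$ and $b_i^J=(1-z_i^\top\beta^J)_+$. Then

$$
\|b^J\|_n^2\le\|b^\circ\|_n^2-\frac2n\sum_ib_i^\circ z_i^\top d+\|Xd\|_n^2.
$$

By (A.7), $|\mathbb Eb_i^\circ z_i^\top d|=|\mathbb E(b_i^\circ-T)_+z_i^\top d|\le C\sqrt r\|d\|$. By Bernstein's inequality, except with probability $Ce^{-5nr}$, the sample average is within $C\sqrt r\|d\|$ of this mean and $\|Xd\|_n\le C\|d\|$. A union bound gives $\|b^J\|_n\le\|b^\circ\|_n+C_Ar$ for all $J\in\mathcal J$, with probability at least $1-C/p$.

Take $J=\hat J$. By (A.10) and (A.11), there are a grid point $t\le t^\circ+C_Ar$ and a vector $v\in K_J(t)$ with $x_i^\top v=y_ib_i^J$ for all $i$. Thus $L_n(\beta^J+v)=0$.

The vector $\beta^J$ is supported in $\hat S$, and $(Dv)^\top D\beta^J\le0$. So the objective in Step 3 of the algorithm, evaluated at $\beta^J+v$, is at most $s\{\mathcal N(v)+h^4\|D\beta^J\|^2\}$. At every point, $Q_n$ exceeds that objective by at most $C\lambda_1^2|\hat S|\le Cs\mu q=CAsr$. Hence, for some $C_4$ depending on $A$,

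$$
Q_n(\tilde\beta)\le s(t^\circ+C_4r).\tag{A.12}
$$

*Step 3: reduction to the auxiliary loss.* Let $\beta$ be any vector such that

$$
\Gamma:=t^\circ+C_4r-Q_n(\beta)/s\ge0.
$$

Split $\beta=u+v$ by Lemma A.5. Put $\mathcal L=L_n(\beta)/s$ and $\Xi=\Gamma+\mathcal L+P(u)/2$. Since $P(\beta)\le C_3+1$ and $s\le CAr$, the smallest grid point $t\ge\mathcal N(v)$ satisfies

$$
t\le t_1-\Xi,\qquad t_1:=t^\circ+C_Ar\le C_3+1.
$$

In particular $\Xi\le C_3+1$, a bound that does not depend on $A$. By (A.10),

$$
\omega(t)^2\le\omega(t_1)^2(1-\Xi/t_1),\qquad\|b^\circ\|_n\le\omega(t_1)\le\|b^\circ\|_nt_1/t^\circ.
$$

With (A.11), this gives

$$
\|Xv\|_n^2\le\|b^\circ\|_n^2-c\,\Xi+C_Ar.\tag{A.13}
$$

Write the vector $b_i=(1-z_i^\top\beta)_+$ as $b'+b''$, where $b'$ keeps the entries that are at most 1. Condition A.2 and convexity give $\ell(z_i^\top\beta)\ge c_\ell\min(b_i,b_i^2)$. Therefore $\|b'\|_n^2+\|b''\|_1/n\le Cs\mathcal L$.

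Since $(1-z_i^\top u)_+\le|x_i^\top v|+b_i'+b_i''$, we have

$$
\Psi_n(u)\le(\|Xv\|_n+\|b'\|_n)^2+2T\|b''\|_1/n\le\|Xv\|_n^2+C\sqrt{s\mathcal L}+CTs\mathcal L.
$$

Here $Ts\le CA\sqrt r$ is small. So the last two terms are at most a small multiple of $\mathcal L$ plus $Cs$. By (A.13) and Lemma A.7,

$$
\Psi_n(u)-\Psi_n(\beta^\circ)+c\,\Xi\le C_Ar.\tag{A.14}
$$

*Step 4: localization.* By (A.3) and (A.4), $P(\beta^\circ)\le C_Ar$. Split $\beta^\circ=u^\circ+v^\circ$ by Lemma A.5. Then $P(u^\circ)\le C_Ar$ and $\|v^\circ\|^2\le s^2\mathcal N(v^\circ)\le r$. If $v^\circ\ne0$, take $v^\circ/\|v^\circ\|$ as the extra element of $\mathcal A$. This choice is deterministic.

Let $\pi=1/\max(1,\|u-\beta^\circ\|)$ and

$$
d=\pi(u-\beta^\circ)=\pi(u-u^\circ)-\pi v^\circ.
$$

The vector $\pi(u-u^\circ)$ is supported on at most $3\{P(u)+P(u^\circ)\}/e_0$ blocks. Its penalty $P$ is at most $2P(u)+2P(u^\circ)$. Lemma A.6 and $\sigma\|v^\circ\|\le r$ therefore give

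$$
\sigma\|d\|_{\mathcal A}\le CA^{-1/2}(\Xi+\|d\|^2)+C_Ar.
$$

By convexity, $\Psi_n(\beta^\circ+d)-\Psi_n(\beta^\circ)\le\pi\{\Psi_n(u)-\Psi_n(\beta^\circ)\}$. Combining this with Lemma A.7 and (A.14),

$$
c\|d\|^2+c\,\pi\,\Xi\le CA^{-1/2}(\Xi+\|d\|^2)+C_Ar.
$$

Recall that $\Xi\le C_3+1$. For $A$ large and $r_0$ small, the inequality excludes $\|d\|=1$. Hence $\pi=1$, and the same inequality now gives $\|u-\beta^\circ\|^2+\Xi\le C_Ar$.

*Step 5: conclusion.* Since $\|v\|\le Cs$, we obtain $\|\beta-\beta^\circ\|^2\le C_Ar$. This bounds $\|\beta\|$ on both sides, and Lemma A.1(a) gives $\mathcal E(\beta)\le C_Ar$. Also

$$
\ell(0)\,\mathrm{Err}_n(\beta)\le L_n(\beta)\le s\,\Xi\le C_Ar^2.
$$

The set $\{\Gamma\ge0\}$ is thus compact, and it contains $\tilde\beta$ by (A.12). So the minimum of $Q_n$ is attained. From $\Gamma\le C_Ar$ we get $\min Q_n\ge s(t^\circ-C_Ar)$, which with (A.12) gives the approximation factor.

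Finally, $w\le q$ and $n\le q\log p$ imply $r_n\ge q^{-4/5}$. If $p\ge q^5$, then $q/r_n^4\le q^{21/5}\le p^{7/8}$. So (6) holds with $\gamma=1/4$ and $r=r_n$ whenever $r_n\le r_0$. ∎

**Proof of Proposition 2.4.** Put $r=\min(1,r_n)$ and $h=wr^{1/4}$. Then $1\le h\le w$ and $nr\le(q/h)\log p$.

Let $\theta_0$ be a bump of width $cq$ supported in the first $q/2$ coordinates. At least $cp/h$ bumps $\varphi_b$ of width $h$ are disjoint from it. Put $k=\lfloor q/(2\lceil C_1h\rceil)\rfloor\asymp q/h$. By [17, Lemma 4.10], there is a family of $k$-subsets $J$ of these bumps whose pairwise symmetric differences have size at least $k/2$, and whose log-cardinality is at least $ck\log p$.

Let $\theta_J$ be the $\Sigma$-normalization of $\theta_0+\epsilon\sqrt{r/k}\sum_{b\in J}\varphi_b$. It has at most $q$ non-zero entries, and

$$
\|D\theta_J\|\le Cq^{-2}+C\epsilon\sqrt r\,h^{-2}\le w^{-2}
$$

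for $C_0$ large and $\epsilon$ small. So $\theta_J\in\Theta(q,w)$. The pairwise distances between these vectors are of order $\epsilon\sqrt r$.

The function $(\log F)''$ is bounded for both links. Hence the Kullback–Leibler divergences between the corresponding laws of the sample are at most $Cn\epsilon^2r\le C\epsilon^2k\log p$. For a small constant $\epsilon$, Fano's inequality and Lemma A.1(a) complete the proof. ∎
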